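# Three Score Evaluations Are Necessary and Sufficient for Exact Diffusion Correctors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolis-adjusted correctors remove the discretisation bias of Langevin steps in diffusion models, but their exact implementation makes an unbounded number of score queries. We ask for the smallest deterministic budget with which a corrector can be exact and ergodic for every data distribution. The answer is three. We give a rejection-free corrector that evaluates the score at three collinear points, and prove that no adaptive randomised algorithm succeeds with two. Under detailed balance, no finite budget suffices, whatever the proposal and acceptance rule. Both lower bounds hold in every dimension, with exact scores, and for correctors that need only be valid for genuine diffusion marginals. A fixed budget is compatible with efficiency. The three-query chain mixes from a warm start under a Poincaré inequality alone. For arbitrary data, a variant with momentum travels in $O(\sqrt d)$ queries as far as the adjusted Langevin corrector does in order $d/\log d$ steps.

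## 1 Introduction

A predictor–corrector sampler alternates between lowering the noise level and running a Markov chain at the current level. This chain should preserve the noised data distribution, although only the score of that distribution can be evaluated. Lam et al. (2026) achieve this with their Metropolis-Adjusted Diffusion Model (MADM) corrector. They express the log density ratio as a line integral of the score and use a Bernoulli factory to make Barker's accept–reject decision exactly.

The cost of that decision is random and unbounded. This is awkward when a batch of samples passes through a network together, and Lam et al. offer Simpson's rule as a fixed-cost, biased substitute. Their two algorithms suggest a question: *how many score evaluations does an exact corrector need in the worst case?*

It is not clear that this number is finite, since finitely many score values do not determine a density ratio. Lower bounds are not straightforward either. Diffusion scores are real analytic, so one exact query at a random point almost surely distinguishes any two given targets. The usual argument, which changes the target where the algorithm has not looked, is unavailable.

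Our contributions are the following.

- We construct an exact, ergodic corrector with three score queries and no assumption on the data (Theorem 3.2).
- We prove that two queries do not suffice, and that no finite budget suffices for a reversible corrector (Theorem 3.3). The proof recovers locality for analytic scores by averaging over a finite Gaussian mixture family.
- We bound the mixing time of the three-query chain (Proposition 5.1). We also give a fixed-budget corrector whose displacement is nearly linear in its budget (Proposition 5.2).

## 2 Background and Setup

### 2.1 Diffusion marginals

Fix a dimension $d\ge1$ and a noise level $\sigma>0$. A *diffusion marginal* is a density
$$p=p_{\rm data}*\mathcal N(0,\sigma^2I),$$
where $p_{\rm data}$ is any probability measure on $\mathbb R^d$. The variance preserving case reduces to this one by rescaling the data. Write $s=\nabla\log p$. Differentiating under the integral shows that $\nabla^2\log p+\sigma^{-2}I$ is $\sigma^{-4}$ times the posterior covariance of the data. Hence
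$$\nabla^2\log p\succeq-\sigma^{-2}I.\tag{1}$$
There is no corresponding upper bound that is uniform over data distributions.

### 2.2 Correctors and their budgets

A *corrector with budget $K$* receives a point $x$ and an independent random seed, evaluates $s$ at no more than $K$ points, and returns a point $Y$. Each query point, and the output, is a Borel function of $x$, the seed and the previous answers. The corrector knows $d$ and $\sigma$ and may use unlimited computation. It has no other access to $p$.

Let the input be $X\sim p$. The corrector is *exact* if $Y\sim p$ for every diffusion marginal $p$. It is *reversible* if $(X,Y)$ and $(Y,X)$ have the same law for every such $p$. It is *ergodic* if, for every such $p$, its iterates converge to $p$ in total variation from almost every starting point. Reversibility implies exactness, and it is the property on which the Metropolis–Hastings and Barker rules rely.

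## 3 Exact Correctors with a Fixed Budget

Section 3.1 describes a move on a segment that needs one score value and a bound on the score. Section 3.2 obtains the bound from two more queries. Section 3.3 shows that the resulting budget is optimal.

### 3.1 A stationarity identity on a segment

Let $\operatorname{fold}(r)=\operatorname{dist}(r,2\ell\mathbb Z)$, which maps $\mathbb R$ onto $[0,\ell]$ by repeated reflection. The following identity is proved in Appendix A.1.

**Lemma 3.1.** *Let $\varrho$ be a positive $C^1$ density on $[0,\ell]$, let $f=(\log\varrho)'$, and let $\Lambda>0$ satisfy $|f|\le\Lambda$. Draw $U\sim\varrho$, then $\zeta=\pm1$ with probabilities $\frac12(1\pm f(U)/\Lambda)$, and an independent exponential variable $E$ of rate $\Lambda$. Then $\operatorname{fold}(U+\zeta E)\sim\varrho$.*

The rate $\Lambda$ may depend on the segment, but not on the position within it.

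### 3.2 A three-query algorithm

Take $0<\ell\le\sigma$, a point $a$ and a unit vector $v$, and set $f(r)=\langle s(a+rv),v\rangle$. By (1), $f(r)+r/\sigma^2$ is nondecreasing. This is the monotonicity that Lam et al. use to bound their estimator. It gives
$$\max_{0\le r\le\ell}|f(r)|\le\max\{|f(0)|,|f(\ell)|\}+1/\ell.\tag{2}$$

> **Algorithm 1: Three-query corrector**
>
> **Input:** state $x$, length $\ell\in(0,\sigma]$.
>
> 1. Draw $v$ uniformly on the unit sphere and $u$ uniformly on $[0,\ell]$. Set $a=x-uv$.
> 2. Evaluate $f(r)=\langle s(a+rv),v\rangle$ at $r=0,u,\ell$.
> 3. Set $\Lambda=2\max\{|f(0)|,|f(\ell)|\}+2/\ell$.
> 4. Draw $\zeta=\pm1$ with probabilities $\frac12(1\pm f(u)/\Lambda)$, and draw $E\sim\mathrm{Exp}(\Lambda)$.
> 5. **Return** $a+\operatorname{fold}(u+\zeta E)\,v$.

The algorithm never estimates a density ratio and never rejects. Its three queries can be made in parallel. Its correctness is proved in Appendix A.2.

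**Theorem 3.2.** *For every data distribution and every $\ell\in(0,\sigma]$, Algorithm 1 leaves $p$ invariant. Its iterates converge to $p$ in total variation from every starting point.*

### 3.3 Lower bounds

The next theorem shows that Algorithm 1 can be made neither cheaper nor reversible (see proof in Appendix B). A corrector with budget zero or one also has budget two.

**Theorem 3.3.** *Consider an exact corrector with budget $K\ge2$. Suppose that either*

1. *the corrector is reversible, or*
2. *$K=2$.*

*Then, for Lebesgue-almost every probability vector $(\pi_0,\dots,\pi_{2K})$, the corrector fails to move the first coordinate on the data distribution*
$$p_{\rm data}=\sum_{j=0}^{2K}\pi_j\,\mathcal N\Big(\frac{j\sigma}{2K}e_1,\ \sigma^2I\Big).\tag{3}$$
*That is, $Y_1=X_1$ almost surely when $X\sim p$. In particular, the corrector is not ergodic.*

Thus **the minimal budget of an exact ergodic corrector is three, and under detailed balance it is infinite.** No choice of proposal, control variate, quadrature or Bernoulli factory can give an exact, ergodic Metropolis corrector a bounded cost.

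The failure occurs on benign data. The mixtures (3) satisfy $\frac34I\preceq-\sigma^2\nabla^2\log p_{\rm data}\preceq I$, because their component means lie in a segment of length $\sigma$.

The proof begins by averaging the corrector over the weights in (3). This makes its behaviour a smooth functional of the score, even if the algorithm is discontinuous and adaptive. Exactness then holds to infinite order along compactly supported perturbations of the score, although these leave the class of diffusion marginals. A derivative in $K+1$ directions with disjoint supports vanishes, since $K$ queries miss one of the supports.

For a reversible corrector, this contradicts the exponential dependence of the density ratio on the score unless the flux is zero. For a two-query corrector, it forces the normalised net flux to be additive over disjoint regions. We then bring in a distant mixture component to show that an additive flux must vanish.

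## 4 Related work

**Bernoulli factories.** The closest work is Lam et al. (2026), who build on the two-coin algorithm of Gonçalves et al. (2017). Chen et al. (2026a) use a related factory for high-accuracy predictor steps. These procedures have unbounded cost. A factory in the sense of Keane and O'Brien (1994) that uses boundedly many flips can only produce a polynomial in the coin's bias. That observation does not cover algorithms that see real-valued scores and choose their own queries and proposals, as Theorem 3.3 does.

**Piecewise deterministic samplers.** The bouncy particle sampler (Bouchard-Côté et al., 2018) is exact using gradients alone. Lu and Luo (2026) bound its expected query cost through windowed thinning. Markovic and Sepehri (2017) give a rejection-free hit-and-run chain whose steps require an inhomogeneous Poisson arrival time. None of these has a deterministic budget.

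Lemma 3.1 can be viewed as a one-dimensional bouncy particle observed at the times of a dominating Poisson clock. Such embedded chains are classical for bounded jump rates (Benaïm et al., 2015), and we claim no novelty for that principle. Choosing a sign from the gradient also appears in the Barker proposal (Livingstone and Zanella, 2022) and its unadjusted version (Iguchi et al., 2024). We borrow randomly positioned intervals from slice sampling (Neal, 2003), and reversal after a failed reflection from Sherlock and Thiery (2022).

**Query complexity.** Xun and Price (2026) prove lower bounds for approximate diffusion sampling with inexact scores. Our lower bounds concern exact invariance with exact scores and already hold for $d=1$. One step adapts the symmetrisation argument of Minsky and Papert (1969). For smooth strongly log-concave targets, samplers that tolerate a small error can be much faster than Proposition 5.1; see Chen et al. (2026b).

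## 5 Convergence and displacement guarantees

We now examine the efficiency of exact correctors with a fixed budget. Recall that $p$ has Poincaré constant $C_P$ if $\operatorname{Var}_p(h)\le C_P\,\mathbb E_p\|\nabla h\|^2$ for all smooth $h$. The first result is proved in Appendix C.2.

**Proposition 5.1.** *Suppose that $p$ has Poincaré constant $C_P$, and put $\kappa=\max\{1,C_P/\sigma^2\}$. Let $\chi^2(\mu_0\|p)\le D$ with $D\ge1$, and let $\varepsilon\in(0,1/2)$. Set $\lambda=C\log(d\kappa D/\varepsilon)$ for a sufficiently large universal $C$, and $\ell=\sigma/(2\sqrt\lambda)$. Started from $\mu_0$, Algorithm 1 is within $\varepsilon$ of $p$ in total variation after*
$$O\big(\kappa(d+\lambda)\lambda^2\big)$$
*steps, each of which makes three queries.*

The proof uses only (1), so $\sigma^{-2}$ can be replaced throughout by any upper bound on $-\nabla^2\log p$. For a smooth strongly log-concave target, $\kappa$ is then at most the condition number. In that setting, Lam et al. (2026, Proposition 5.1) use $\widetilde O(\kappa(d+\sqrt\kappa))$ steps of random cost per noise level. Proposition 5.1 removes the $\kappa^{3/2}$ term, the randomness of the cost and the need for log-concavity.

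A larger budget can be used to retain momentum. Associate with a state $(x,v,u)$ the segment from $x-uv$ to $x+(\ell-u)v$. Call the state, or its segment, *good* if $|\langle s,v\rangle|\le1/\ell$ at both endpoints. Checking this takes two queries. By (2), $|\langle s,v\rangle|\le2/\ell$ along a good segment.

> **Algorithm 2: Fixed-budget corrector with momentum**
>
> **Input:** state $x$, length $\ell\in(0,\sigma]$, number of rounds $N$. Set $\Lambda=2/\ell$.
>
> 1. Draw $v$ uniformly on the sphere. Set $u=\ell$ with probability $1/3$, and otherwise draw $u$ uniformly on $(0,\ell)$. If $(x,v,u)$ is not good, **return** $x$.
> 2. Repeat $N$ times a turn followed by a flight.
>    - *Turn, if $u=\ell$.* Set $u=0$. If $(x,v,0)$ is not good, replace $v$ by $-v$.
>    - *Turn, otherwise.* With probability $(-\langle s(x),v\rangle)_+/\Lambda$, do the following. Let $v'$ be the reflection of $v$ in $s(x)^\perp$. If $(x,v',u)$ is good, replace $v$ by $v'$. If not, replace $(v,u)$ by $(-v,\ell-u)$.
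>    - *Flight.* Draw $E\sim\mathrm{Exp}(\Lambda)$, set $\tau=\min\{E,\ell-u\}$, and replace $(x,u)$ by $(x+\tau v,u+\tau)$.
> 3. **Return** $x$.

The following guarantee is proved in Appendix C.3.

**Proposition 5.2.** *Algorithm 2 is exact and has budget $3N+2$. If $1\le N\le\sqrt d/24$ and $\ell=\sigma/(2\sqrt{\log(168N)})$, then for every data distribution and $X\sim p$,*
$$\mathbb E\|Y-X\|\ge\frac{\sigma N}{14\sqrt{\log(168N)}}.$$

For comparison, a stationary reversible chain satisfies $\mathbb E\|X_N-X_0\|^2\le N\,\mathbb E\|X_1-X_0\|^2$, by the spectral theorem and $1-r^N\le N(1-r)$ on $[-1,1]$. The expected-cost bound for MADM stays bounded at step sizes $O(\sigma^2/d)$, where $N$ steps therefore travel $O(\sigma\sqrt N)$. Reaching distance $\sigma\sqrt{d/\log d}$ takes at least order $d/\log d$ such steps, against $O(\sqrt d)$ queries for Algorithm 2. This comparison concerns displacement and is not a mixing bound.

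## 6 Conclusion

Exact correction of a diffusion marginal needs exactly three score evaluations in the worst case. The unbounded cost of exact Metropolis correctors is forced by detailed balance. Our results assume exact scores, and we have not tested the algorithms on trained models. The lower bounds concern correctors that query the current noise level. We leave open whether access to other noise levels changes them.

## Appendix A. Proofs for the three-query corrector

We rescale so that $\sigma=1$ in all appendices.

### A.1 Proof of Lemma 3.1

Extend $\varrho$ to an even, $2\ell$-periodic Lipschitz function. Perform the move without folding on the circle $\mathbb R/2\ell\mathbb Z$, starting from the measure with density $\varrho$. The resulting density at $y$ is
$$\frac12\int_0^\infty e^{-\Lambda r}\big[(\Lambda\varrho+\varrho')(y-r)+(\Lambda\varrho-\varrho')(y+r)\big]\,dr.$$
The integrand is $-\frac{d}{dr}\big[e^{-\Lambda r}(\varrho(y-r)+\varrho(y+r))\big]$, so this equals $\varrho(y)$. Since $\varrho'/\varrho$ is odd, the move commutes with $y\mapsto-y$. Passing to the quotient $[0,\ell]$ proves the lemma. ∎

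### A.2 Proof of Theorem 3.2

Let $X\sim p$. For fixed $v$, the change of variables $(x,u)\mapsto(a,u)$ has Jacobian one. Conditionally on $(a,v)$, the position $u$ therefore has density $\varrho(u)\propto p(a+uv)$ on $[0,\ell]$. Its logarithmic derivative is $f$. The rate $\Lambda$ is a function of $(a,v)$, and $|f|\le\Lambda/2$ by (2). Lemma 3.1 shows that the move preserves this conditional law, so it preserves $p$.

Each sign has probability at least $1/4$. Given $(a,v,u)$, the new position has a density on $[0,\ell]$, and this density is at least
$$\tfrac14\Lambda e^{-\Lambda\ell}.\tag{4}$$
In polar coordinates about $x$, it follows that the transition kernel $P(x,\cdot)$ is absolutely continuous, with density positive almost everywhere on the ball of radius $\ell$. The chain is thus $p$-irreducible and aperiodic. A $p$-invariant chain with these properties and with $P(x,\cdot)\ll p$ for all $x$ converges in total variation from every point (Tierney, 1994, Theorem 1 and Corollary 1). ∎

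## Appendix B. Proof of Theorem 3.3

It suffices to treat $d=1$. For data of the form $\mu\otimes\mathcal N(0,I_{d-1})$, a $d$-dimensional corrector induces a one-dimensional one: draw the other input coordinates from $\mathcal N(0,2I_{d-1})$, supply their known scores, and keep the first output coordinate. The budget, exactness and reversibility are inherited.

We may assume that the corrector is defined for all answer sequences. By reusing repeated answers and adding unused queries, we may also assume that it always queries exactly $K$ distinct points. It can then be run with any continuous function in place of the score.

### B.1 Smoothing the corrector

Let $\varphi_r$ be the density of $\mathcal N(0,r)$. Put $\beta=1/(4K)$ and $\Omega=(0,\infty)^{2K+1}$. For $\theta\in\Omega$, define
$$T_\theta(u)=\sum_{j=0}^{2K}\theta_je^{j\beta u},\qquad s_\theta=\big(\log(\varphi_2T_\theta)\big)'.$$
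Up to normalisation, $\varphi_2T_\theta$ is the diffusion marginal of (3) with $\pi_j\propto\theta_je^{j^2\beta^2}$.

Fix a nonnegative $\xi\in C_c^\infty(\Omega)$ and a Borel function $h:\mathbb R^2\to[-1,1]$. For continuous $g$, let $Y^{t,\theta,g}$ be the output from input $t$ when queries are answered by $s_\theta+g$. Set
$$q_g(t)=\varphi_2(t)\int_\Omega\xi(\theta)\,T_\theta(t)\,\mathbb E\,h(t,Y^{t,\theta,g})\,d\theta,\qquad m(t)=\varphi_2(t)e^{|t|/2}.$$
Let $\mathcal E$ be the completion of $C_c^\infty(\mathbb R)$ in the norm
$$\|f\|=\max_{0\le j\le K-1}\sup_ue^{|u|}|f^{(j)}(u)|.$$
We write $D_f$ for the derivative with respect to $g$ in the direction $f$.

**Lemma B.1.** *For every continuous $g$ and every $t$, the map $f\mapsto q_{g+f}(t)$ is infinitely Fréchet differentiable on $\mathcal E$. Let $\mathbf D=D_{f_1}\cdots D_{f_k}$ with $k\ge0$.*

*(a) $|\mathbf Dq_g(t)|\le C_k\,m(t)\prod_i\|f_i\|$, where $C_k$ does not depend on $g$ or $t$.*

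*(b) If $K+1$ of the $f_i$ have pairwise disjoint supports, then $\mathbf Dq_g=0$.*

*(c) If continuous functions $g_n$ converge pointwise to $g$, then $\mathbf Dq_{g_n}(t)\to\mathbf Dq_g(t)$.*

*(d) If $\psi_n$ is bounded in $\mathcal E$ and tends to zero pointwise, then $D_{\psi_n}\mathbf Dq_g(t)\to0$.*

*Proof.* We first show that a change in the answers can be produced by moving $\theta$, at a cost that is uniform in the query points. Use the coordinate $z=1/(1+e^{-\beta u})\in(0,1)$. Then
$$T_\theta=(1-z)^{-2K}\tau_\theta(z),\qquad\tau_\theta(z)=\sum_j\theta_jz^j(1-z)^{2K-j}.$$
The polynomial $\tau_\theta$ is positive on $[0,1]$. Tangent vectors to $\Omega$ correspond to arbitrary polynomials $S$ of degree at most $2K$, and the derivative of $s_\theta(u)$ along $S$ is $\beta z(1-z)(S/\tau_\theta)'(z)$.

Given nodes $z_1,\dots,z_K\in[0,1]$, map $S$ to the $K$ Newton divided differences of $(S/\tau_\theta)'$ at those nodes. This linear map is onto even when nodes coincide. Indeed, at a node of multiplicity $r$, Hermite interpolation lets us prescribe $S/\tau_\theta$ and its first $r$ derivatives, which imposes at most $2K$ conditions in total. The matrix of the map and all its $\theta$-derivatives are continuous in $\theta$ and the nodes. Its pseudoinverse therefore has all $\theta$-derivatives bounded on compact subsets of $\Omega$, uniformly in the nodes.

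For distinct points $\mathbf u=(u_1,\dots,u_K)$, let $[f]_{\mathbf u}$ be the Euclidean norm of the Newton divided differences of $f(u(z))/(\beta z(1-z))$ at the corresponding nodes. The division by $\beta z(1-z)$, and each $z$-derivative, costs a factor $O(e^{\beta|u|})$. Since $K\beta<1$, we have $[f]_{\mathbf u}\le C\|f\|$.

It follows that $B_{\mathbf u}(\theta)=(s_\theta(u_i))_{i\le K}$ is a submersion. The pseudoinverse gives a smooth vector field $V_{\mathbf u,f}$ on $\Omega$ with
$$dB_{\mathbf u}\,V_{\mathbf u,f}=f(\mathbf u):=(f(u_i))_{i\le K}.$$
On compact sets, this field and each of its derivatives are $O([f]_{\mathbf u})$, uniformly in $\mathbf u$.

For $\omega\in C_c^\infty(\Omega)$, let $\rho_{\mathbf u}[\omega]$ be the smooth density of the pushforward of $\omega\,d\theta$ under $B_{\mathbf u}$. Integration by parts gives
$$f(\mathbf u)\cdot\nabla\rho_{\mathbf u}[\omega]=\rho_{\mathbf u}[\operatorname{div}(\omega V_{\mathbf u,f})].$$
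Choose a nonnegative $\chi\in C_c^\infty(\Omega)$ that equals one on the support of $\omega$. Iterating yields the pointwise bound
$$\Big|\prod_{i=1}^k\big(f_i(\mathbf u)\cdot\nabla\big)\rho_{\mathbf u}[\omega]\Big|\le C_{k,\omega}\,\rho_{\mathbf u}[\chi]\prod_{i=1}^k[f_i]_{\mathbf u}.\tag{5}$$

Next we account for adaptivity. Fix the input and the seed. An answer sequence $\alpha\in\mathbb R^K$ determines the query points $\mathbf u(\alpha)$ and the output, and $u_i$ depends only on $\alpha_1,\dots,\alpha_{i-1}$. Let $\alpha(\theta)$ be the answers obtained from $s_\theta+g$. For bounded Borel $H$,
$$\int\omega(\theta)H(\alpha(\theta))\,d\theta=\int H(\alpha)\,\rho_{\mathbf u(\alpha)}[\omega]\big(\alpha-g(\mathbf u(\alpha))\big)\,d\alpha.\tag{6}$$
To see this, apply the coarea formula to one answer at a time. On a level set of the first $i-1$ answers, $u_i$ is constant, so the $i$-th answer is a smooth submersion on that level set. After $K$ steps, the measure on the level set is the same coarea measure as for the fixed query points $\mathbf u(\alpha)$.

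In particular, the majorant $\rho_{\mathbf u(\alpha)}[\chi](\alpha-g(\mathbf u(\alpha)))$ has integral $\int\chi$ for every $g$. By (5), all $g$-derivatives of the integrand in (6) are bounded in $L^1(d\alpha)$, uniformly in $g$, the input and the seed. Taylor's formula with integral remainder justifies differentiation under the integral. Apply this with $\omega=\xi\theta_j$, multiply by $\varphi_2(t)e^{j\beta t}\le m(t)$, sum over $j$ and average over the seed. This proves smoothness and (a).

For (b), $K$ points miss at least one of $K+1$ disjoint supports, so the product in (5) is zero. For (c), the integrands and their majorants converge pointwise, and the majorants have constant integral, so generalised dominated convergence applies. For (d), $[\psi_n]_{\mathbf u}$ is uniformly bounded and tends to zero for every tuple of distinct points, so dominated convergence applies. ∎

### B.2 Exactness holds to infinite order

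From now on, assume that $h$ is *balanced*, meaning that $\mathbb E\,h(X,Y)=0$ for every diffusion marginal $p$ when $X\sim p$. Let $\mathcal W$ be the set of functions $g=W'/W$, where $W$ is a finite positive combination of real exponentials $e^{\zeta u}$. These functions are bounded, $0\in\mathcal W$, and $\mathcal W$ is closed under addition.

**Lemma B.2.** *For $g=W'/W\in\mathcal W$, the functional*
$$Z(f)=\int W(t)\,e^{\int_0^tf}\,q_{g+f}(t)\,dt,\qquad f\in\mathcal E,$$
*vanishes at $f=0$ together with all its derivatives.*

*Proof.* Let $A$ be entire, real on $\mathbb R$, and satisfy $|A(x+iy)|\le Ce^{C|x|+y^2/8}$. Let $G,G'$ be independent standard normal variables, and define the real function $A^\flat(x)=\mathbb E\,A(x+i\sqrt2G)$. Completing the square and using the mean value property gives
$$\int\varphi_1(u-z)\varphi_1(z)A^\flat(2z)\,dz=\varphi_2(u)\,\mathbb E\,A\big(u+\sqrt2(G'+iG)\big)=\varphi_2(u)A(u).$$
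Hence $\varphi_2A$ is a multiple of a diffusion marginal whenever $A^\flat>0$. Since $(e^{\zeta\,\cdot})^\flat(x)=e^{\zeta x-\zeta^2}$, this applies to $A=WT_\theta$. Balance gives $Z(0)=0$.

Fix $k\ge1$ and put $\gamma=1/(16k)$. By Lemma B.1(a), the $k$-th derivative of $Z$ is a continuous multilinear form, so it suffices to evaluate it on a dense set of directions. Products of $e^{-\gamma u^2}$ with real trigonometric polynomials are dense in $\mathcal E$. Indeed, given $f\in C_c^\infty$, periodise $e^{\gamma u^2}f$ with a long period and approximate the result in $C^{K-1}$ by trigonometric polynomials.

Take $f_1,\dots,f_k$ of this form and set $F_j(u)=\int_0^uf_j$. Each $F_j$ is entire. Integrating first along the real axis and then vertically shows that $|F_j(x+iy)|\le Ce^{2\gamma y^2}$. Put $H_\epsilon=\prod_j(1+\epsilon_jF_j)$. For each fixed real $\zeta$,
$$(e^{\zeta\,\cdot}H_\epsilon)^\flat(x)=e^{\zeta x}\big(e^{-\zeta^2}+O(|\epsilon|)\big),$$
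uniformly in $x$. Only finitely many exponents occur in $WT_\theta$, and they do not depend on $\theta$. Thus, for small $\epsilon$ and all $\theta$, the function $\varphi_2WT_\theta H_\epsilon$ is a multiple of a diffusion marginal. Balance gives
$$Z\Big(\sum_{j=1}^k\frac{\epsilon_jf_j}{1+\epsilon_jF_j}\Big)=0.$$
Differentiating once in each $\epsilon_j$ at zero gives $D_{f_1}\cdots D_{f_k}Z(0)=0$. ∎

### B.3 The flux across a gap

For bounded continuous $g$, define the normalised fluxes
$$J_g(t)=\int_{-\infty}^te^{-\int_u^tg}\,q_g(u)\,du,\qquad\widetilde J_g(t)=-\int_t^\infty e^{\int_t^ug}\,q_g(u)\,du.\tag{7}$$
By Lemma B.1(a), they are smooth along $\mathcal E$, and their derivatives are continuous in $t$. By Lemma B.2, *$J$ and $\widetilde J$ agree to all orders at every $g\in\mathcal W$*. Also,
$$\partial_tJ_g+gJ_g=q_g\quad\text{almost everywhere.}\tag{8}$$

**Lemma B.3.** *Let $g\in\mathcal W$ and $t<t'$. Let $\mathbf D$ be a possibly empty product of derivatives in directions that vanish on $[t,t']$. If $\mathbf Dq_{g+f}=0$ on $(t,t')$ for every $f\in\mathcal E$, then $\mathbf DJ_g(t)=0$.*

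*Proof.* Choose $\psi_1,\dots,\psi_{2K+1}\in C_c^\infty((t,t'))$ with disjoint supports and unit integrals. Put $g_\epsilon=g+\sum_i\epsilon_i\psi_i$ and
$$\Phi(\epsilon)=\mathbf DJ_{g_\epsilon}(t),\qquad\Psi(\epsilon)=e^{\int_t^{t'}g}\,\mathbf DJ_{g_\epsilon}(t').$$
Applying $\mathbf D$ to (8) and solving on $[t,t']$ gives $\Phi(\epsilon)=e^{\sum_i\epsilon_i}\Psi(\epsilon)$. For $S\subseteq\{1,\dots,2K+1\}$, let $\Phi_S$ and $\Psi_S$ be the derivatives at zero, taken once in each variable indexed by $S$. Leibniz's rule gives
$$\Phi_S=\sum_{S'\subseteq S}\Psi_{S'}.\tag{9}$$

The exponential weight in the formula for $J_{g_\epsilon}(t)$ does not depend on $\epsilon$. All $\epsilon$-derivatives therefore fall on $q$, and Lemma B.1(b) gives $\Phi_S=0$ for $|S|>K$. The same reasoning applied to $\widetilde J_{g_\epsilon}(t')$ gives $\Psi_S=0$ for $|S|>K$.

Let $\overline\Psi_i$ be the average of $\Psi_S$ over sets of size $i$. By (9), the average of $\Phi_S$ over sets of size $j$ is $\sum_{i=0}^K\binom ji\overline\Psi_i$. This polynomial in $j$ has degree at most $K$ and vanishes at $j=K+1,\dots,2K+1$. It is therefore zero, and its value at $j=0$ is $\Phi(0)$. ∎

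### B.4 Reversible correctors

Fix $c<c'$. Reversibility makes
$$h(t,y)=\mathbf 1\{t\le c,\ y\ge c'\}-\mathbf 1\{y\le c,\ t\ge c'\}$$
balanced. For this $h$, every $q_g$ vanishes on $(c,c')$. Lemma B.3 with $g=0$ and no derivatives gives
$$0=J_0(c)=\int\xi(\theta)\int_{-\infty}^c\varphi_2(t)T_\theta(t)\,\mathbb P(Y^{t,\theta,0}\ge c')\,dt\,d\theta.$$
Since $\xi\ge0$ is arbitrary, for almost every $\theta$ we have $\mathbb P(X\le c,\ Y\ge c')=0$ for all rational $c<c'$. Hence $Y\le X$ almost surely, and symmetry gives $Y=X$. This proves case 1. ∎

### B.5 Two-query correctors

Let $K=2$. Fix a strictly increasing $h_0:\mathbb R\to[0,1]$. Exactness makes $h(t,y)=h_0(y)-h_0(t)$ balanced. We show that $J_0=0$.

We use the following consequence of (8). If $g=W'/W\in\mathcal W$ and the directions in $\mathbf D$ vanish on $[t,t']$, then
$$\big[W\,D_\psi\mathbf DJ_g\big]_t^{t'}=\int_t^{t'}W\,\big(D_\psi\mathbf Dq_g-\psi\,\mathbf DJ_g\big)\,du.\tag{10}$$

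**Step 1: disjoint perturbations do not interact.** Let $g\in\mathcal W$. If $f_1,f_2,f_3\in C_c^\infty$ have disjoint supports, Lemmas B.1(b) and B.3 show that $D_{f_1}D_{f_2}D_{f_3}J_g$ vanishes outside those supports.

Now let $\mathbf D=D_{f_1}D_{f_2}$, where the two supports are disjoint and avoid $[t,t']$. Apply (10) with a nonzero, nonnegative $\psi\in C_c^\infty((t,t'))$. The left side vanishes by the preceding paragraph, and $D_\psi\mathbf Dq_g=0$. Hence $\int W\psi\,\mathbf DJ_g=0$, so $\mathbf DJ_g$ has a zero in $(t,t')$. Letting $t'\downarrow t$ gives
$$D_{f_1}D_{f_2}J_g(t)=0\quad\text{for }t\notin\operatorname{supp}f_1\cup\operatorname{supp}f_2.\tag{11}$$

**Step 2: removing the restriction at $t$.** Let $g\in\mathcal W$. Let either $\mathbf D=D_f$ and $I=\mathbb R\setminus\operatorname{supp}f$, or $\mathbf D$ be the identity and $I=\mathbb R$. Suppose that $D_\psi\mathbf DJ_g(t)=0$ whenever $\psi\in C_c^\infty(I)$ and $t\in I\setminus\operatorname{supp}\psi$. We claim that it then vanishes for all $t\in I$.

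Fix $\psi$ and a cutoff $\vartheta\in C_c^\infty((-1,1))$ that equals one near zero. Put $\psi_{t,\eta}(u)=\psi(u)\vartheta((u-t)/\eta)$. Let $t$ range over a compact interval $I_0\subset I$, and take $\eta$ small. By the hypothesis,
$$D_\psi\mathbf DJ_g(t)=D_{\psi_{t,\eta}}\mathbf DJ_g(t),\qquad D_{\psi_{t,\eta}}\mathbf DJ_g(t-\eta)=0.$$
Apply (10) on $[t-\eta,t]$, integrate over $t$, and substitute $t=u+\eta r$. This gives
$$\int_{I_0}|D_\psi\mathbf DJ_g(t)|\,dt\le C\int_{\mathbb R}\int_0^1\big|D_{\eta\psi_{u+\eta r,\eta}}\mathbf Dq_g(u)\big|\,dr\,du+O(\eta).$$
For $K=2$ the norm of $\mathcal E$ involves only one derivative. The functions $\eta\psi_{t,\eta}$ are therefore bounded in $\mathcal E$, and they tend to zero uniformly. By Lemma B.1(a), Lemma B.1(d) and dominated convergence, the right side tends to zero. Continuity in $t$ proves the claim.

Together with (11), the claim shows that for $g\in\mathcal W$ and $f,\psi\in C_c^\infty$,
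$$D_\psi D_fJ_g(t)=0\quad\text{whenever }\operatorname{supp}f\text{ avoids both }t\text{ and }\operatorname{supp}\psi.\tag{12}$$

**Step 3: a distant mixture component.** For $M\ge2$ and $b\in\mathbb R$, let
$$w_b(u)=\frac{d}{du}\log\big(1+e^{M(u-b)}\big)\ge0.$$
Then $w_b\in\mathcal W$, and $b\mapsto w_b-w_0$ is a $C^1$ curve in $\mathcal E$. Fix $g\in\mathcal W$ and $t$. Because $w_b\ge0$, formula (7) and Lemma B.1(a) bound each derivative of $J$ at $g+w_b$ and $t$, uniformly in $M$ and $b$. For any fixed product of derivatives $\mathbf D$, dominated convergence gives
$$\lim_{b\to\infty}\mathbf DJ_{g+w_b}(t)=\mathbf DJ_g(t),\qquad\lim_{M\to\infty}\mathbf DJ_{g+w_b}(t)=0\quad\text{if }b<t.\tag{13}$$
The first limit uses Lemma B.1(c). The second uses that, for $u<t$ and $b<t$,
$$e^{-\int_u^tw_b}=\frac{1+e^{M(u-b)}}{1+e^{M(t-b)}}\longrightarrow0.$$

Let $f\in C_c^\infty((-\infty,t))$, and choose $\max\operatorname{supp}f<c<c'<b_0<t$. With a fixed smooth partition of unity, split $\partial_bw_b$ into a part supported in $(c,\infty)$ and a part supported in $(-\infty,c')$. By (12) and approximation in $\mathcal E$, the first part contributes nothing to $\partial_bD_fJ_{g+w_b}(t)$. For $b\ge b_0$, the second part has norm at most $CM^3e^{-M(b-c')}$. Integrating over $b\ge b_0$ and using the first limit in (13) yields
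$$|D_fJ_g(t)-D_fJ_{g+w_{b_0}}(t)|\le CM^2e^{-M(b_0-c')}.$$
Letting $M\to\infty$ and using the second limit gives $D_fJ_g(t)=0$.

For $f$ supported to the right of $t$, use the mirror image of this argument, with $\widetilde J$ and the logarithmic derivative of $1+e^{-M(u-b)}$. By linearity, $D_fJ_g(t)=0$ whenever $t\notin\operatorname{supp}f$. Step 2 with $\mathbf D$ the identity, followed by density, now gives
$$D_fJ_g(t)=0\qquad\text{for all }g\in\mathcal W,\ f\in\mathcal E,\ t\in\mathbb R.$$

**Step 4: the corrector does not move.** The last identity shows that $J_{w_b}(t)$ is constant in $b$. By the first limit in (13), this constant is $J_0(t)$ for every $M$. By the second, it is zero. Equation (8) then gives $q_0=0$ almost everywhere.

Write $\mathbb E_\theta$ for expectation when the target is $\varphi_2T_\theta/n_\theta$, where $n_\theta$ is the normalising constant. Since $X$ and $Y$ have the same law,
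$$0=\int h_0q_0=-\frac12\int\xi(\theta)\,n_\theta\,\mathbb E_\theta\big(h_0(Y)-h_0(X)\big)^2\,d\theta.$$
As $\xi\ge0$ is arbitrary and $h_0$ is injective, $Y=X$ almost surely for almost every $\theta$. This proves case 2. ∎

## Appendix C. Convergence analysis

### C.1 Most segments are good

**Lemma C.1.** *Let $X\sim p$ and $\ell\le1$. For every unit vector $v$ and every $u\in[0,\ell]$, the state $(X,v,u)$ fails to be good with probability at most $\delta:=7e^{-1/(4\ell^2)}$.*

*Proof.* By (1), $p(x+rv)\ge p(x)\exp(r\langle s(x),v\rangle-r^2/2)$. Put $Z_t=\langle s(X+tv),v\rangle$. Applying this inequality twice, or once, and integrating over $x$ gives
$$\mathbb Ee^{tZ_0+2rZ_t}\le e^{t^2/2+2r^2},\qquad\mathbb Ee^{-tZ_0}\le e^{t^2/2}.$$
By Cauchy–Schwarz, $\mathbb Ee^{rZ_t}\le e^{t^2/2+r^2}$ for all real $r$. For $|t|\le1$, Chernoff's bound gives $\mathbb P(|Z_t|>1/\ell)\le2e^{1/2}e^{-1/(4\ell^2)}$. Sum over the two endpoints. ∎

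### C.2 Proof of Proposition 5.1

Let $P$ be the kernel of Algorithm 1, let $h:\mathbb R^d\to[0,1]$, and let $X\sim p$. Write $\operatorname{Var}_{a,v}(h)$ for the conditional variance of $h(X)$ given the segment, and put
$$\mathcal V(h)=\mathbb E\big[\mathbf 1_{\rm good}\operatorname{Var}_{a,v}(h)\big].$$

On a good segment, $2\le\Lambda\ell\le4$, and the conditional density $\varrho$ varies by a factor of at most $e^2$. By (4), the transition density on the segment is at least $c_0\varrho$, where $c_0=e^{-6}/2$. The segment kernel is therefore a mixture of resampling from $\varrho$, with weight $c_0$, and another $\varrho$-invariant kernel. It multiplies the conditional variance by at most $1-c_0$. Jensen's inequality over the choice of segment gives
$$\operatorname{Var}_p(h)-\operatorname{Var}_p(Ph)\ge c_0\mathcal V(h).\tag{14}$$

To bound $\mathcal V(h)$ from below, we use the variance contraction behind the proximal sampler (Chen et al., 2022), whose short proof we include. Let $X'=X+\sqrt\eta G$ and $X''=X'+\sqrt\eta G'$, with independent standard Gaussian vectors $G,G'$. For bounded $k$, put $\bar k(x)=\mathbb E\,k(x+\sqrt\eta G)$. Gaussian integration by parts and Bessel's inequality give $\eta\|\nabla\bar k(X)\|^2\le\operatorname{Var}(k(X')\mid X)$. The Poincaré inequality then gives
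$$\operatorname{Var}k(X')\ge(1+\eta/\kappa)\operatorname{Var}\bar k(X).$$
Taking adjoints, $\operatorname{Var}\mathbb E[h(X)\mid X']\le\operatorname{Var}_p(h)/(1+\eta/\kappa)$. Since $X$ and $X''$ are conditionally independent given $X'$, we obtain, with $B=1+\kappa/\eta$,
$$\operatorname{Var}_p(h)\le B\,\mathbb E\operatorname{Var}(h(X)\mid X')\le B\,\mathbb E\big(h(X)-h(X'')\big)^2.\tag{15}$$

Choose $\eta=\ell^2/(8(\sqrt d+\sqrt{2\lambda})^2)$, so that $B=O(\kappa\lambda(d+\lambda))$. Write $X''=X+Rv$, where $X$, $R$ and $v$ are independent and $v$ is uniform on the sphere. Gaussian concentration gives $\mathbb P(R>\ell/2)\le e^{-\lambda}$.

If $R\le\ell/2$, an independent uniform offset $u$ places $X''$ in the segment of $(X,v,u)$ with probability at least $1/2$. On a good segment, subtracting the conditional mean of $h$ gives, for each $R\le\ell/2$,
$$\int_0^{\ell-R}\big(h(a+uv)-h(a+(u+R)v)\big)^2\varrho(u)\,du\le2(1+e^2)\operatorname{Var}_{a,v}(h).$$
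By Lemma C.1, the remaining segments have probability at most $7e^{-\lambda}$. Consequently,
$$\mathbb E\big(h(X)-h(X'')\big)^2\le4(1+e^2)\mathcal V(h)+15e^{-\lambda}.\tag{16}$$

Combining (14)–(16) gives, for a universal $c\in(0,1)$,
$$\operatorname{Var}_p(Ph)\le(1-c/B)\operatorname{Var}_p(h)+15ce^{-\lambda}.$$
Every iterate $P^nh$ takes values in $[0,1]$, so $\operatorname{Var}_p(P^nh)\le e^{-cn/B}+15Be^{-\lambda}$. For large enough $C$, the second term is at most $\varepsilon^2/(2D)$. The first is at most $\varepsilon^2/(2D)$ once $n\ge(B/c)\log(2D/\varepsilon^2)$. Finally, Cauchy–Schwarz gives
$$|\mu_0P^nh-p(h)|\le\sqrt{D\operatorname{Var}_p(P^nh)}\le\varepsilon.$$
Taking the supremum over $h$ completes the proof. ∎

### C.3 Proof of Proposition 5.2

The initial check costs two queries, and each round costs at most three.

**Exactness.** Let $\Pi$ be the product of $p$ and the uniform law on the sphere. Define
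$$\mu=\tfrac13\mathbf 1_{\rm good}\,\Pi(dx,dv)\,\big[\Lambda\,du+\delta_\ell(du)\big],$$
$$\mu'=\tfrac13\mathbf 1_{\rm good}\,\Pi(dx,dv)\,\big[(\Lambda+\langle s(x),v\rangle)\,du+\delta_0(du)\big].$$
The measure $\mu$ is the good part of the initial law, and the other part does not move. It suffices to show that a turn maps $\mu$ to $\mu'$ and a flight maps $\mu'$ to $\mu$.

Consider a turn with $0<u<\ell$ and $s(x)\ne0$. The reflection $(v,u)\mapsto(v',u)$ and the reversal $(v,u)\mapsto(-v,\ell-u)$ are commuting, measure-preserving involutions. Both change the sign of $\langle s,v\rangle$, and reversal preserves goodness. The good states whose reflection is good form a set invariant under reflection. The remaining good states form a set invariant under reversal. The map used by the algorithm is therefore a measure-preserving, sign-changing involution of the good states. After the turn, the weight $\Lambda$ becomes
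$$\Lambda-(-\langle s,v\rangle)_++\langle s,v\rangle_+=\Lambda+\langle s,v\rangle.$$

For turns with $u=\ell$, note that $(x,v,\ell)$ and $(x,-v,0)$ describe the same segment. A good state $(x,v,0)$ receives the mass of $(x,v,\ell)$ if that state is good, and the mass of $(x,-v,\ell)$ otherwise. This produces the $\delta_0$ part of $\mu'$.

For the flight, fix a good segment $(a,v)$ and write $\varrho(u)=p(a+uv)$. Up to a constant, $\mu'$ restricts to $(\Lambda\varrho+\varrho')\,du+\varrho(0)\delta_0$. The mass that starts before $r$ and reaches $r$ is
$$\varrho(0)e^{-\Lambda r}+\int_0^r(\Lambda\varrho+\varrho')(u)\,e^{-\Lambda(r-u)}\,du=\varrho(r).$$
The flight thus ends with measure $\Lambda\varrho(r)\,dr+\varrho(\ell)\delta_\ell$, which is the restriction of $\mu$. This proves exactness.

**Displacement.** Let $v_0$ be the initial direction, and let $v_i$ and $\tau_i$ be the direction and length of flight $i$. If the initial state is not good, put $v_i=v_0$ and $\tau_i=0$. Our choice of $\ell$ gives $\delta=1/(24N)$ in Lemma C.1.

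Since $\Lambda\,\mathbb E\min\{E,r\}=\mathbb P(E<r)$, we have
$$\mathbb E\tau_i=\mu(u<\ell)/\Lambda\ge\ell(1-\delta)/3.$$
Before each turn, the moving part of the law is $\mu$, which is dominated by the initial law. A reflection changes $v$ by $2|\langle v,s/\|s\|\rangle|$, whose mean under $\Pi$ is at most $2/\sqrt d$. A reversal requires $(x,v,0)$ or $(x,v',u)$ not to be good. Since $(x,v')$ also has law $\Pi$, reversals have probability at most $\delta$ in each round. Hence $\mathbb E\|v_i-v_0\|\le2i(d^{-1/2}+\delta)$.

Using $\tau_i\le\ell$ and $d^{-1/2}\le1/(24N)$, we conclude that
$$\begin{aligned}\mathbb E\|Y-X\|&\ge\sum_{i=1}^N\mathbb E\,\tau_i\langle v_i,v_0\rangle\\&\ge N\ell\Big(\frac{1-\delta}3-(N+1)(d^{-1/2}+\delta)\Big)\\&\ge N\ell\Big(\frac{23}{72}-\frac16\Big)\ge\frac{N\ell}7.\end{aligned}$$
Substituting the value of $\ell$ completes the proof. ∎
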